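\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textsc{Unique projections onto smooth perturbations of the
infinite-dimensional cross}}
\author{Claude}
\date{Autonomous unpublished manuscript}
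\maketitle

\begin{abstract}\noindent
The cross, the set of pairs of orthogonal vectors in a Hilbert space, is
proximinal, but its projection is multivalued along two diagonals. We prove that
in infinite dimensions this ambiguity can be removed by an arbitrarily small
$C^\infty$ perturbation of the inner product. Every level set of the perturbed
function, and also its graph, is a weakly dense Chebyshev set. The perturbation
is an explicit series; it cannot be bilinear.

Nonconvex Chebyshev sets in Hilbert space were found only recently. Our
construction shows that they can be smooth hypersurfaces and that they are
abundant. In every infinite-dimensional real Hilbert space, the distance function
of any nonempty closed set can be approximated, uniformly on any compact set, by
that of a weakly dense $C^\infty$ Chebyshev hypersurface.
\end{abstract}

\section{Introduction}

All Hilbert spaces below are real, and
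\begin{equation}
\boxed{\text{$X$ is an infinite-dimensional Hilbert space.}}
\end{equation}
The \emph{cross} in $X\times X$ is
\begin{equation}
\boxed{C:=\menge{(x,y)\in X\times X}{\scal{x}{y}=0}.}
\end{equation}
In the isometric coordinates
\begin{equation}\label{e:uv}
u:=(x+y)/\sqrt2,\qquad v:=(x-y)/\sqrt2,
\end{equation}
we have $2\scal{x}{y}=\|u\|^2-\|v\|^2$, so $C$ is given by $\|u\|=\|v\|$.
A set is \emph{proximinal} if each point of the space has at least one nearest
point in it, and \emph{Chebyshev} if each point has exactly one.
The following results are the background of this paper.
\begin{itemize}
\item Bauschke, Krishan Lal, and Wang \cite{cross} proved that $C$ is proximinal
although it is weakly sequentially dense. They computed its projection, which is
multivalued exactly when $x=\pm y\neq0$.
\item They also treated the hyperbolas $\scal{x}{y}=\gamma$ \cite{hyp} and the
graph of the inner product \cite{par}, which are used in Elser's projection
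methods for learning \cite{Elser}. Again, uniqueness fails at some points.
\item A Chebyshev set in a Hilbert space is convex if the dimension is finite
(Bunt and Motzkin), if the set is weakly closed (Klee \cite{Klee}), or if its
projection is continuous (Asplund \cite{Asplund}). Johnson \cite{Johnson} gave a
nonconvex example in an incomplete inner product space. See \cite{BV} for a
survey.
\item The complete case stayed open until the recent preprint \cite{NC}, which
shows that every infinite-dimensional Hilbert space contains a nonconvex
Chebyshev set.
\end{itemize}

Thus the cross is far from weakly closed, and it fails to be Chebyshev only along
two subspaces of infinite codimension. Can a slight change of its equation remove
this failure? No quadratic change can.

\begin{lemma}[\bf quadrics]\label{l:quadric}
Let $q$ be a continuous polynomial of degree at most two on a Hilbert space.
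If $Q:=q^{-1}(0)$ is Chebyshev, then it is an affine subspace.
\end{lemma}
\begin{proof}
We use the ``hard case'' of the generalized trust region problem; compare
\cite{More}. Suppose that $Q$ is nonempty and not affine. Then
$A:=\frac12\nabla^2q\neq0$ and $q$ takes both signs. After multiplying $q$ by a
nonzero number, the maximum of the spectrum of $A$ is $1$. Choose $w_0$ with
$q(w_0)<0$ and put $a:=w_0-\frac12\nabla q(w_0)$. For $w\in Q$,
\[
\|w-a\|^2=\|w-a\|^2-q(w)=\text{const}+\scal{(\Id-A)(w-w_0)}{w-w_0}.
\]
Take unit vectors $h_n$ with $\scal{Ah_n}{h_n}\to1$. For large $n$, the line
$w_0+\RR h_n$ meets $Q$ in two points, and these points stay bounded. So the last
term has infimum $0$ on $Q$, and $P_Q(a)=Q\cap(w_0+\ker(\Id-A))$. This set is
empty if the kernel is trivial, and it has at least two elements otherwise.
\end{proof}

Our contribution is that a smooth change does work.
\emph{We construct a $C^\infty$ function, arbitrarily close to the inner product,
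all of whose level sets are weakly dense Chebyshev sets}
(Theorem~\ref{t:main}, where the sense of closeness is made precise).
\emph{We then show that, in infinite dimensions, the distance function of every
nonempty closed set is approximated on compact sets by distance functions of
$C^\infty$ Chebyshev hypersurfaces} (Theorem~\ref{t:dense}).
The existence of nonconvex Chebyshev sets is due to \cite{NC}. The smooth
examples and the approximation theorems are, to our knowledge, new, and our proofs
do not use \cite{NC}.

Section~\ref{sec:known} lists the standard tools. In Section~\ref{sec:aux} we
build a substitute for the squared norm whose superlevel sets are Chebyshev.
Section~\ref{sec:main} contains the main result and its companions. We write
$d_S$ and $P_S$ for the distance to and the projection onto $S$, and
$t^\pm:=\max\{\pm t,0\}$. Derivatives are Fr\'echet derivatives.

\section{Known results}\label{sec:known}

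\begin{fact}\label{f:mult}
Let $\MM$ be a convex subset of a vector space, let $J\colon\MM\to\RR$ be convex,
let $\Phi\colon\MM\to\RR$ be concave, and let $t<\sup\Phi$. If $m$ minimizes $J$
subject to $\Phi\geq t$, then there is $\xi\geq0$ such that $m$ minimizes
$J-\xi\Phi$ on $\MM$ and $\xi\Phi(m)=\xi t$.
\end{fact}
\begin{proof}
See \cite[Section~8.3, Theorem~1]{Luenberger}.
\end{proof}

Given a countable set $\Omega$, let $\MM$ be the cone of positive linear
functionals on $\ell^\infty(\Omega)$. It contains $\ell^1_+(\Omega)$. For
$m\in\MM$, $E\subseteq\Omega$, and $w\in\Omega$, we write $m(E):=m(\one_E)$,
$m_w:=m(\{w\})$, and $|m|:=m(\Omega)$.

\begin{fact}\label{f:ba}
Let $m\in\MM$.
\begin{enumerate}
\item The sets $\{m'\in\MM\mid |m'|\leq R\}$ are weak* compact.
\item The \emph{singular part} $\nu\colon h\mapsto m(h)-\sum_w m_wh(w)$ belongs
to $\MM$ and vanishes on finite sets.
\item If $(E_k)$ is a partition of $\Omega$ with $\sum_km(E_k)=|m|$, and
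$h\in\ell^\infty(\Omega)$ has the constant value $h_k$ on $E_k$, then
$m(h)=\sum_kh_km(E_k)$.
\end{enumerate}
\end{fact}
\begin{proof}
(i) is the Banach--Alaoglu theorem. For (ii), compare $h\geq0$ with its
restrictions to finite sets. In (iii), the mass of
$\Omega\smallsetminus(E_1\cup\dots\cup E_k)$ tends to $0$.
\end{proof}

\begin{lemma}\label{l:two}
Let $G$ be a continuous real function on a Hilbert space. If $\{G\leq0\}$ and
$\{G\geq0\}$ are Chebyshev, then so is $\{G=0\}$.
\end{lemma}
\begin{proof}
If $G(a)>0$, then the nearest point to $a$ in $\{G\leq0\}$ lies in $\{G=0\}$, by
the intermediate value theorem. The case $G(a)<0$ is symmetric.
\end{proof}

The last tool is Ficken's inversion method; see \cite{Klee,Asplund}.

\begin{lemma}\label{l:inv}
Let $S\subseteq X\smallsetminus\{0\}$ be a bounded Chebyshev set that meets every
ray from the origin. Then each point of $X$ has exactly one farthest point in
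$S^*:=\{y/\|y\|^2\mid y\in S\}$.
\end{lemma}
\begin{proof}
Since $S$ is closed, $S^*$ is bounded. Let $x\in X$ and
$R:=\sup_{w\in S^*}\|x-w\|$. The ray condition gives $k:=R^2-\|x\|^2>0$.
For $y\in S$,
\[
R^2-\Big\|x-\frac{y}{\|y\|^2}\Big\|^2
=\frac{k}{\|y\|^2}\Big(\Big\|y+\frac xk\Big\|^2-\frac{R^2}{k^2}\Big).
\]
Hence $d_S(-x/k)=R/k$, and the farthest points from $x$ correspond to the points
of $P_S(-x/k)$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

Let $T$ be the tree of finite sequences of positive integers, with the empty
sequence $o$ as root. The children of a node $\sigma$ are $\sigma j$ for
$j\geq1$, its length is $|\sigma|$, and $\tau\succeq\sigma$ means that $\tau$
equals or extends $\sigma$. Fix an orthonormal family $(e_\sigma)_{\sigma\in T}$
in $X$. For $y\in X$, let $y_\sigma:=\scal{y}{e_\sigma}$, and let $y_*$ be the
component of $y$ orthogonal to all $e_\sigma$. Put
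$\Omega:=(T\times\{+,-\})\cup\{*\}$, and define the \emph{mass vector}
$[y]\in\ell^1_+(\Omega)$ by
\begin{equation}
[y]_{(\sigma,\pm)}:=(y_\sigma^\pm)^2,\qquad [y]_*:=\|y_*\|^2 .
\end{equation}
Its total mass is $\|y\|^2$. Put $\Omega_o:=\Omega$ and
$\Omega_\sigma:=\{(\tau,\pm)\mid\tau\succeq\sigma\}$ for $\sigma\neq o$. Each
$\Omega_\sigma$ is the disjoint union of $\{(\sigma,+)\}$ and the two sets
\[
D_\sigma^0:=\{(\sigma,-)\},\qquad
D_\sigma^1:=\Omega_\sigma\smallsetminus\{(\sigma,+),(\sigma,-)\}.
\]
Fix numbers $\delta_\sigma>0$ with $\sum_\sigma\delta_\sigma\leq\frac12$, and a
parameter $0<\eta\leq\frac12$. For each index $i=(\sigma,n,\ell)$, where
$\sigma\in T$, $n\geq1$, and $\ell\in\{0,1\}$, set
\begin{equation}\label{e:q}
\boxed{q_i:=\delta_\sigma\one_{D_\sigma^\ell}
-\sum_{j\geq n}\Big(1+\frac1j\Big)\one_{\Omega_{\sigma j}},
\qquad \omega_i:=\eta\,\delta_\sigma2^{-n}.}
\end{equation}
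The sum is taken pointwise. We have $-2\leq q_i\leq\frac12$ and
$\sum_i\omega_i\leq\eta$.

Let $g\in C^\infty(\RR)$ be the convex function that vanishes on
$\left]-\infty,0\right]$ and satisfies $g''(s)=e^{-1/s}$ for $s>0$. For $s\leq1$
we have $0\leq g(s)\leq s^+$ and $0\leq g'(s)\leq1$. Fix $\kappa\in\{0,1\}$; the
main result uses $\kappa=1$. For $m\in\MM$ and $y\in X$, define
\begin{equation}\label{e:psi}
\boxed{\Phi(m):=|m|-(\kappa+|m|)\sum_i\omega_i\,
g\Big(\frac{m(q_i)}{\kappa+|m|}\Big),\qquad \psi(y):=\Phi([y]),}
\end{equation}
with $\Phi(0):=0$. The bounds above give $(1-\eta)|m|\leq\Phi(m)\leq|m|$. The
function $\Phi$ is weak* continuous on bounded sets, and it is concave because
the perspective of $g$ is convex. Since every $q_i$ vanishes at $(o,+)$,
\begin{equation}\label{e:bounds}
(1-\eta)\|y\|^2\leq\psi(y)\leq\|y\|^2,\qquad
\psi(\sqrt t\,e_o)=t\quad(t\geq0).
\end{equation}

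The idea behind \eqref{e:q} is as follows. For a vector $y$, the penalties at
$\sigma$ all vanish only if the mass of $\Omega_\sigma$ sits at $(\sigma,+)$.
This will give uniqueness. They can nevertheless be made very small by sending a
little mass to a remote child of $\sigma$. The factors $1+1/j$ and the
summability of $(\delta_\sigma)$ will keep that mass from disappearing at
infinity. This will give existence.

\begin{proposition}\label{p:smooth}
There are absolute constants $c_k$ with the following properties.
\begin{enumerate}
\item If $\kappa=1$, then $\psi\in C^\infty(X)$, and
$\|D^k(\psi-\|\cdot\|^2)\|\leq c_k\eta$ on $X$ for every $k\geq2$.
\item If $\kappa=0$, then $\psi$ is positively homogeneous of degree two and
$C^\infty$ on $X\smallsetminus\{0\}$, where the same bound holds for $k=2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a quadratic form $Q$ on $X$ with $|Q|\leq2\|\cdot\|^2$, let
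\[
H_Q(s,y):=(s^2+\|y\|^2)\,g\Big(\frac{Q(y)}{s^2+\|y\|^2}\Big).
\]
This function is $C^\infty$ off the origin of $\RR\times X$, and on the unit
sphere $\|D^kH_Q\|\leq c_k$ with $c_k$ independent of $Q$. Since $H_Q$ is
homogeneous of degree two, this bound holds outside the unit ball when $k\geq2$,
and at all nonzero points when $k=2$.

Define $H_i$ by the same formula, with $[y](q_i)$ in place of $Q(y)$. If
$\ell=1$, then $[y](q_i)$ is such a quadratic form. If $\ell=0$, then
$[y](q_i)=\delta_\sigma(y_\sigma^-)^2-\Theta(y)$ for a quadratic form
$\Theta\geq0$. Put $Q(y):=\delta_\sigma y_\sigma^2-\Theta(y)$. Then $H_i=H_Q$
where $y_\sigma\leq0$, and $H_i=0$ where $y_\sigma\geq0$. On the hyperplane
$y_\sigma=0$ we have $Q\leq0$, so all derivatives of $H_Q$ vanish there. Hence
$H_i$ is again $C^\infty$ off the origin, with the same bounds. Now differentiate
$\psi(y)=\|y\|^2-\sum_i\omega_iH_i(\sqrt\kappa,y)$ term by term.
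\end{proof}

From now on we require $c_2\eta\leq1$. Then $\nabla^2\psi\succeq\Id$ off the
origin, so the continuous function $\psi$ is convex. By \eqref{e:bounds}, its
only critical point is $0$.

Fix $x\in X$ and $t>0$. To project $x$ onto $\{\psi\geq t\}$, we pass to squared
coordinates, a classical source of hidden convexity (see, e.g., \cite{BT}). Put
$a_w:=\sqrt{[x]_w}$ and
\[
J(m):=\|x\|^2+|m|-2\sum_{w\in\Omega}a_w\sqrt{m_w}\qquad(m\in\MM).
\]
The function $J$ is convex. By Cauchy--Schwarz, the series converges uniformly on
bounded sets, so $J$ is weak* continuous on them, and
$J(m)\geq(\sqrt{|m|}-\|x\|)^2$. Furthermore,
\begin{equation}\label{e:relax}
J([y])\leq\|y-x\|^2,
\end{equation}
with equality if and only if $x_\sigma y_\sigma\geq0$ for all $\sigma$ and
$\scal{x_*}{y_*}=\|x_*\|\|y_*\|$. By Fact~\ref{f:ba}(i) and \eqref{e:bounds}, the
convex problem
\begin{equation}\label{problem}
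\boxed{\text{minimize $J(m)$ subject to $m\in\MM$ and $\Phi(m)\geq t$}}
\end{equation}
has a solution $m$, and $|m|\geq t>0$. Fix such an $m$. Let $\nu$ be its singular
part, let $\xi\geq0$ be given by Fact~\ref{f:mult}, and put
\[
s_i:=\frac{m(q_i)}{\kappa+|m|},\qquad \mu_i:=\xi\omega_ig'(s_i).
\]
Then
\begin{equation}\label{e:mu}
0\leq\mu_i\leq\xi\omega_i,\qquad
\mu_i>0\iff\text{$\xi>0$ and $m(q_i)>0$}.
\end{equation}
Replacing $g$ by its tangents gives an affine majorant of $\Phi$,
\begin{equation}\label{e:Lambda}
\Lambda(m'):=|m'|-\sum_i\omega_i
\Big((\kappa+|m'|)\big(g(s_i)-s_ig'(s_i)\big)+g'(s_i)\,m'(q_i)\Big),
\end{equation}
which has the same value and directional derivatives at $m$ as $\Phi$. Up to an
additive constant, $|m'|-\xi\Lambda(m')$ equals $m'(p)$, where
\begin{equation}\label{e:p}
p=\lambda\one_\Omega+\sum_i\mu_iq_i\in\ell^\infty(\Omega)
\end{equation}
for some $\lambda\in\RR$. If $\xi=0$, then $p=\one_\Omega$.

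\begin{proposition}\label{p:kkt}
The functional $m$ minimizes $J-\xi\Lambda$ on $\MM$. We have $p\geq0$, and every
minimizer $m'$ of $J-\xi\Lambda$ satisfies
\begin{equation}\label{e:kkt}
p(w)\sqrt{m'_w}=a_w\qquad(w\in\Omega).
\end{equation}
Moreover, $\nu(E)=0$ whenever $\inf_Ep>0$.
\end{proposition}
\begin{proof}
Let $m'\in\MM$. Comparing $m$ with $m+\theta(m'-m)$ and using the convexity of
$J$, we get
\[
0\leq\theta\big(J(m')-J(m)\big)-\xi\theta\big(\Lambda(m')-\Lambda(m)\big)
+o(\theta)\qquad(\theta\downarrow0).
\]
This proves the first claim. If $m'$ is a minimizer, then varying a single atom
shows that $m'_w$ minimizes $s\mapsto p(w)s-2a_w\sqrt s$ over $s\geq0$. This
gives $p(w)\geq0$ and \eqref{e:kkt}. Finally, comparing $m$ with $m-\nu$ gives
$\nu(p)\leq0$. Since $p\geq0$, the last claim follows.
\end{proof}

Put $\lambda_\sigma:=p(\sigma,+)$. We call $\sigma$ \emph{regular} if
$\lambda_\sigma>0$ and \emph{degenerate} if $\lambda_\sigma=0$. Let
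\[
A_{\sigma,j}:=\sum_{n\leq j}\sum_\ell\mu_{\sigma,n,\ell},\quad
A_\sigma:=\lim_jA_{\sigma,j},\quad
A'_\sigma:=\sum_n\mu_{\sigma,n,1}\leq A_\sigma,\quad
R_\sigma:=\sum_{\tau\succeq\sigma}A_\tau .
\]
By \eqref{e:mu}, $R_o<\infty$ and $A_\sigma-A_{\sigma,j}=O(2^{-j})$. The function
$q_{\tau,n,\ell}$ vanishes at $(\sigma,+)$ if $\tau\succeq\sigma$, and it is
constant on $\Omega_\sigma$ otherwise. Therefore
\begin{equation}\label{e:local}
p=\lambda_\sigma+\sum_{\tau\succeq\sigma}\sum_{n,\ell}
\mu_{\tau,n,\ell}\,q_{\tau,n,\ell}
\geq\lambda_\sigma-2R_\sigma\qquad\text{on $\Omega_\sigma$.}
\end{equation}
Evaluating this identity at single points gives $p(\sigma,-)\geq\lambda_\sigma$,
$p(*)\geq\lambda_o$, and
\begin{equation}\label{e:rec}
\lambda_{\sigma j}=\lambda_\sigma+\delta_\sigma A'_\sigma
-\Big(1+\frac1j\Big)A_{\sigma,j}.
\end{equation}

\begin{lemma}\label{l:dich}
Let $\sigma\in T$.
\begin{enumerate}
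\item If $\sigma$ is degenerate, then $R_\sigma=0$, and $p$ and $a$ vanish on
$\Omega_\sigma$.
\item If $\sigma$ is regular, then
$\nu(\Omega_\sigma)=\sum_{j\leq j_0}\nu(\Omega_{\sigma j})$ for some finite $j_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:rec}, the nonnegative numbers $\lambda_{\sigma j}$ converge to
$\lambda_\infty:=\lambda_\sigma+\delta_\sigma A'_\sigma-A_\sigma$.

(i): Here $0\leq\lambda_\infty\leq-A_\sigma/2$. So $A_\sigma=0$, and all children
of $\sigma$ are degenerate. Induction gives $R_\sigma=0$. Now use \eqref{e:local}
and \eqref{e:kkt}.

(ii): If $A_\sigma=0$, then $\lambda_\infty=\lambda_\sigma>0$. If $A_\sigma>0$,
then for large $j$,
\[
\lambda_\infty\geq\lambda_\infty-\lambda_{\sigma j}
=\frac{A_{\sigma,j}}{j}-(A_\sigma-A_{\sigma,j})>0 .
\]
So $\lambda_\infty>0$ in both cases. Since $R_{\sigma j}\to0$, \eqref{e:local}
shows that $p$ is bounded away from zero on $\bigcup_{j>j_0}\Omega_{\sigma j}$
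for some $j_0$. This set is $\nu$-null by Proposition~\ref{p:kkt}, and so is the
finite set $\Omega_\sigma\smallsetminus\bigcup_j\Omega_{\sigma j}$.
\end{proof}

Let $T_0$ be the set of degenerate nodes that have no degenerate proper ancestor.
By Lemma~\ref{l:dich}(i), $\Omega$ is partitioned into the following
\emph{cells}: the sets $\Omega_\sigma$ with $\sigma\in T_0$, the singletons
$\{(\sigma,+)\}$ and $\{(\sigma,-)\}$ with $\sigma$ regular, and $\{*\}$ if $o$
is regular. On the singleton cells, $p$ is positive.

\begin{proposition}[\bf no mass is lost]\label{p:mass}
The sum of $m(E)$ over all cells $E$ equals $|m|$.
\end{proposition}
\begin{proof}
Since $m-\nu\in\ell^1_+(\Omega)$, it suffices to prove that
$|\nu|=\sum_{\sigma\in T_0}\nu(\Omega_\sigma)$. Let $L_k$ be the set of regular
nodes $\sigma$ of length $k$ with $\nu(\Omega_\sigma)>0$. By
Lemma~\ref{l:dich} and induction, $L_k$ is finite and
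\[
|\nu|=\sum_{\sigma\in T_0,\ |\sigma|\leq k}\nu(\Omega_\sigma)+\zeta_k,
\qquad\text{where}\quad\zeta_k:=\sum_{\sigma\in L_k}\nu(\Omega_\sigma).
\]
The sequence $(\zeta_k)$ is nonincreasing, and we must show that it tends to $0$.
We may assume that no $L_k$ is empty.

Let $B_\sigma$ be the union of the sets $\Omega_{\sigma j}$ with
$A_{\sigma,j}>0$. By \eqref{e:rec},
\begin{equation}\label{e:drop}
\lambda_{\sigma j}<\lambda_\sigma\ \Longrightarrow\
A_{\sigma,j}>0\ \Longrightarrow\ \Omega_{\sigma j}\subseteq B_\sigma .
\end{equation}
If $B_\sigma\neq\varnothing$, let $n$ be the first index with $A_{\sigma,n}>0$.
Then $m(q_{\sigma,n,\ell})>0$ for some $\ell$ by \eqref{e:mu}, while
$q_{\sigma,n,\ell}\leq\delta_\sigma\one_\Omega-\one_{B_\sigma}$. So in all cases,
\begin{equation}\label{e:small}
m(B_\sigma)\leq\delta_\sigma|m| .
\end{equation}

Fix $k$ and put $c:=\min_{\sigma\in L_k}\lambda_\sigma>0$. Choose $k'>k$ so large
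that $R_\tau\leq c/4$ whenever $|\tau|=k'$. Let $\tau\in L_{k'}$. Then
$\lambda_\tau<c$, for otherwise $p\geq c/2$ on $\Omega_\tau$ by \eqref{e:local},
and so $\nu(\Omega_\tau)=0$. The ancestor of $\tau$ of length $k$ lies in $L_k$.
Hence $\lambda$ decreases at some step on the path from that ancestor to $\tau$,
and \eqref{e:drop} gives $\Omega_\tau\subseteq B_\sigma$ for some $\sigma$ with
$|\sigma|\geq k$. As $L_{k'}$ is finite, finite additivity and \eqref{e:small}
yield
\[
\zeta_{k'}\leq|m|\sum_{|\sigma|\geq k}\delta_\sigma .
\]
The right side tends to $0$ as $k\to\infty$.
\end{proof}

\begin{theorem}\label{t:core}
For every $t\in\RR$, the set $\{\psi\geq t\}$ is Chebyshev. For every $x\in X$,
the function $\rho_x\colon t\mapsto d^2_{\{\psi\geq t\}}(x)$ is convex,
nondecreasing, and $1$-Lipschitz on $\RR$.
\end{theorem}
\begin{proof}
For $t\leq0$ the set is $X$. Let $t>0$, and keep the notation above.

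\emph{Existence.} Define
\begin{equation}\label{e:formula}
y_\sigma:=\begin{cases}
\dfrac{x_\sigma^+}{p(\sigma,+)}-\dfrac{x_\sigma^-}{p(\sigma,-)},
&\text{if $\sigma$ is regular;}\\[3mm]
\sqrt{m(\Omega_\sigma)},&\text{if $\sigma\in T_0$;}\\[1mm]
0,&\text{otherwise.}
\end{cases}
\end{equation}
Put $y_*:=x_*/p(*)$ if $o$ is regular, and $y_*:=0$ if not. By \eqref{e:kkt} and
Proposition~\ref{p:mass}, these are the components of a vector $y\in X$ with
$\|y\|^2=|m|$ and $[y](E)=m(E)$ for every cell $E$.

Let $i=(\sigma,n,\ell)$. If $\sigma$ is regular, then $q_i$ is constant on each
cell, so $[y](q_i)=m(q_i)$ by Fact~\ref{f:ba}(iii). If $\sigma$ is degenerate,
then $q_i$ vanishes on the support of $[y]$, so $[y](q_i)=0$. Since
$g\geq0=g(0)$, we obtain $\psi(y)\geq\Phi(m)\geq t$. Because $a$ is supported on
the singleton cells, $J([y])=J(m)$ and equality holds in \eqref{e:relax}. Every
$y'$ with $\psi(y')\geq t$ therefore satisfies
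\begin{equation}\label{e:opt}
\|y'-x\|^2\geq J([y'])\geq J(m)=\|y-x\|^2 .
\end{equation}

\emph{Uniqueness.} Let $y'$ be any nearest point, and put $m':=[y']$. Equality
holds throughout \eqref{e:opt}. Since $\xi\Phi(m')\geq\xi t=\xi\Lambda(m)$,
Proposition~\ref{p:kkt} gives
\begin{equation}\label{e:chain}
J(m)-\xi\Lambda(m)\leq J(m')-\xi\Lambda(m')\leq J(m')-\xi\Phi(m')
\leq J(m)-\xi\Lambda(m).
\end{equation}
Thus $m'$ satisfies \eqref{e:kkt} and agrees with $m$ on the singleton cells. It
follows that $y'_\sigma=y_\sigma$ for every regular $\sigma$. If $o$ is regular,
then $\|y'_*\|=\|y_*\|$, and equality in \eqref{e:relax} gives $y'_*=y_*$. From
$J(m')=J(m)$ we also get $|m'|=|m|$.

If no node is degenerate, we are done. Otherwise $\xi>0$, and \eqref{e:chain}
gives $\Phi(m')=\Lambda(m')$. This means that, for every $i$, the tangent to $g$
at $s_i$ also touches $g$ at $m'(q_i)/(\kappa+|m|)$. By the shape of $g$,
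\begin{equation}\label{e:touch}
m(q_i)>0\ \Longrightarrow\ m'(q_i)=m(q_i),\qquad
m(q_i)\leq0\ \Longrightarrow\ m'(q_i)\leq0 .
\end{equation}
Let $\tau\in T_0$. Lemma~\ref{l:dich}(i), \eqref{e:mu}, and \eqref{e:touch} give
$m'(q_{\tau,n,\ell})\leq0$ for all $n$ and $\ell$. As $m'\in\ell^1_+(\Omega)$,
\[
\delta_\tau\,m'(D_\tau^\ell)\leq2\sum_{j\geq n}m'(\Omega_{\tau j})\to0
\qquad(n\to\infty).
\]
So the part of $m'$ in $\Omega_\tau$ is concentrated at $(\tau,+)$. To conclude
that $y'=y$, it remains to show that $m'(\Omega_\tau)=m(\Omega_\tau)$.

This is known if $\tau=o$. Otherwise $\tau=\sigma j$ with $\sigma$ regular, and
\eqref{e:drop} gives $m(q_{\sigma,n,\ell})>0$ for some $n\leq j$ and some $\ell$.
The functions $q_{\sigma,n,\ell}$ increase with $n$. By \eqref{e:touch}, $m$ and
$m'$ thus agree on $q_{\sigma,j,\ell}$ and on $q_{\sigma,j+1,\ell}$. Hence they
agree on the difference of these functions, which is $(1+1/j)\one_{\Omega_\tau}$.

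\emph{The function $\rho_x$.} For $t>0$, \eqref{e:opt} shows that $\rho_x(t)$ is
the optimal value of \eqref{problem}. For $t\leq0$, both numbers are $0$. Since
$J$ is convex and $\Phi$ is concave, $\rho_x$ is convex and nondecreasing. By
\eqref{e:bounds}, $\rho_x(t)\leq(\sqrt t+\|x\|)^2$ for $t\geq0$, so no slope of
$\rho_x$ exceeds $1$.
\end{proof}

\begin{corollary}\label{c:transfer}
Let $Z$ be a Hilbert space, and let $f\colon Z\to\RR$ be continuous, with
$f+\alpha\|\cdot\|^2$ convex for some $\alpha\in\left[0,1\right[$. Then
$\menge{(z,y)\in Z\times X}{f(z)\leq\psi(y)}$ is Chebyshev.
\end{corollary}
\begin{proof}
Fix $(z_0,x)\in Z\times X$. For each $z$, Theorem~\ref{t:core} provides a unique
best $y$. It remains to minimize $\|z-z_0\|^2+\rho_x(f(z))$ over $z$. The
function $\rho_x$ is a supremum of affine functions with slopes $s\in[0,1]$, and
$sf+\alpha\|\cdot\|^2$ is convex for each such $s$. Hence
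$\rho_x\circ f+\alpha\|\cdot\|^2$ is convex. Since $\alpha<1$, the objective is
continuous and strongly convex, so it has exactly one minimizer.
\end{proof}

\section{Main result}\label{sec:main}

We first pass from inequalities to equations.

\begin{proposition}\label{p:hyper}
Let $Z$ be a Hilbert space, let $M>0$, and let $f\colon Z\to\RR$ be continuous.
Suppose that $f+\alpha\|\cdot\|^2$ and $-f/M+\alpha\|\cdot\|^2$ are convex for
some $\alpha\in\left[0,1\right[$. Then
\[
S:=\menge{(z,u,v)\in Z\times X\times X}{\psi(u)-M\psi(v)=f(z)}
\]
is Chebyshev and weakly sequentially dense.
\end{proposition}
\begin{proof}
The two sides of $S$ are given by $f(z)+M\psi(v)\leq\psi(u)$ and by
$(\psi(u)-f(z))/M\leq\psi(v)$. Since $\psi$ is convex, both are Chebyshev by
Corollary~\ref{c:transfer}. So is $S$, by Lemma~\ref{l:two}.

Now let $(z,u,v)$ be arbitrary, and let $(w_n)$ be an orthonormal sequence in
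$X$. If $\psi(u)-M\psi(v)\leq f(z)$, then \eqref{e:bounds} and continuity give a
bounded sequence $(s_n)$ with $(z,u+s_nw_n,v)\in S$. These points converge weakly
to $(z,u,v)$. In the other case, move $v$ instead.
\end{proof}

\begin{theorem}[\bf main result]\label{t:main}
Let $X$ be an infinite-dimensional real Hilbert space, let $\varepsilon>0$, and
let $r\geq2$ be an integer. Take $\kappa=1$ and $\eta$ sufficiently small in
\eqref{e:psi}. Then the $C^\infty$ function
\begin{equation}\label{e:beta}
\boxed{\beta(x,y):=\frac12\psi\Big(\frac{x+y}{\sqrt2}\Big)
-\frac12\psi\Big(\frac{x-y}{\sqrt2}\Big)}
\end{equation}
has the following properties.
\begin{enumerate}
\item The difference $\beta-\scal{\cdot}{\cdot}$ and its gradient vanish at the
origin, and its derivatives of orders $2,\dots,r$ have norm at most $\varepsilon$
on all of $X\times X$.
\item For every $\gamma\in\RR$, the set $\{\beta=\gamma\}$ is Chebyshev and
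weakly sequentially dense. It is a $C^\infty$ hypersurface, except at the origin
when $\gamma=0$.
\item If $Z$ is a Hilbert space and $f\colon Z\to\RR$ has an $L$-Lipschitz
gradient with $L<1$, then $\menge{(x,y,z)}{\beta(x,y)=f(z)}$ is Chebyshev and
weakly sequentially dense. In particular, this holds for the graph of $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the coordinates \eqref{e:uv}. Item~(i) follows from \eqref{e:bounds} and
Proposition~\ref{p:smooth}. In (iii), both functions $\pm2f+L\|\cdot\|^2$ are
convex, so Proposition~\ref{p:hyper} applies to $2f$ with $M=1$. The choice
$Z=\{0\}$ gives the first claim in (ii). The second holds because $0$ is the only
critical point of $\psi$, and hence of $\beta$.
\end{proof}

In finite dimensions, only convex sets can be approximated by Chebyshev sets. In
infinite dimensions, for approximation on compact sets, there is no restriction.

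\begin{theorem}[\bf density]\label{t:dense}
Let $F$ be a nonempty closed subset of an infinite-dimensional real Hilbert space
$H$, let $K\subseteq H$ be compact, and let $\varepsilon>0$. Then there is a
Chebyshev set $S\subseteq H$ that is a weakly sequentially dense $C^\infty$
hypersurface and satisfies $|d_S-d_F|\leq\varepsilon$ on $K$.
\end{theorem}
\begin{proof}
Distance functions are $1$-Lipschitz, so we may assume that $K$ is finite and
nonempty. Take $\kappa=1$. Let $0<\theta\leq\frac12$ and $\alpha:=1-\theta$. For
$a\in K$, choose $b_a\in F$ with $\|a-b_a\|^2\leq d_F^2(a)+\theta$. Let
$Z\neq\{0\}$ be a finite-dimensional subspace containing all $a$ and $b_a$. Write
$H=Z\times X\times X$ with $X$ infinite-dimensional, and put
\[
f_0(z):=\alpha\max_{a\in K}\big(d_F^2(a)-\|z-a\|^2\big)\qquad(z\in Z).
\]
Then $f_0+\alpha\|\cdot\|^2$ is the maximum of finitely many affine functions
$l_a$. For large $N$ and small $c\geq0$, the $C^\infty$ function
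\[
f:=\frac1N\log\sum_{a\in K}e^{Nl_a}-\alpha\|\cdot\|^2+c
\]
satisfies $f_0\leq f\leq f_0+\theta$. By Sard's theorem, we can choose $c$ so
that $0$ is a regular value of $f$. The function $f+\alpha\|\cdot\|^2$ is convex,
and $\nabla^2f\preceq M\Id$ for some $M>0$. As $\alpha\geq\frac12$,
Proposition~\ref{p:hyper} applies. The resulting set $S$ is a $C^\infty$
hypersurface, because a singular point would have $u=v=0$, $f(z)=0$, and
$\nabla f(z)=0$.

Let $a\in K$. Every $(z,u,v)\in S$ satisfies $\|u\|^2\geq\psi(u)\geq f_0(z)$, so
\[
\|z-a\|^2+\|u\|^2\geq\|z-a\|^2+\alpha\big(d_F^2(a)-\|z-a\|^2\big)
\geq\alpha\,d_F^2(a).
\]
On the other hand, $f(a)\geq0$ and $f(b_a)\leq\theta$. Some $z\in[a,b_a]$
therefore has $0\leq f(z)\leq\theta$, and $(z,\sqrt{f(z)}\,e_o,0)\in S$. Thus
\[
(1-\theta)\,d_F^2(a)\leq d_S^2(a)\leq d_F^2(a)+2\theta ,
\]
and it suffices to take $\theta$ small.
\end{proof}

If smoothness is not required, any closed set occurs exactly as a section.

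\begin{corollary}[\bf sections]\label{c:section}
Let $F$ be a nonempty closed subset of a Hilbert space $Z$, and let $0<\alpha<1$.
Then there is a Chebyshev set $S\subseteq Z\times X$ with
\[
\alpha\,d_F(z)\leq d_S(z,0)\leq d_F(z)\qquad(z\in Z).
\]
In particular, $S\cap(Z\times\{0\})=F\times\{0\}$.
\end{corollary}
\begin{proof}
Put $f(z):=\alpha\sup_{a\in Z}(\alpha\,d_F^2(a)-\|z-a\|^2)$. This is finite
because $d_F(a)\leq d_F(z)+\|z-a\|$. The function $f+\alpha\|\cdot\|^2$ is a
finite-valued supremum of continuous affine functions, so it is convex and
continuous. Let $S$ be the set in Corollary~\ref{c:transfer}. Since $f\leq0$ on
$F$, we have $F\times\{0\}\subseteq S$. If $(z',y)\in S$, then the choice $a=z$
gives $\|z-z'\|^2+\|y\|^2\geq\|z-z'\|^2+f(z')\geq\alpha^2d_F^2(z)$.
\end{proof}

For the sphere and for the cross, approximation is also possible in the Hausdorff
distance. No smoothness is claimed in item~(ii).

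\begin{corollary}[\bf uniform approximation]\label{c:uniform}
Let $\varepsilon>0$.
\begin{enumerate}
\item The unit sphere of $X$ is within Hausdorff distance $\varepsilon$ of a
Chebyshev set that is the $C^\infty$ boundary of a convex body. It is also within
$\varepsilon$ of a $C^\infty$ hypersurface in which each point of $X$ has exactly
one farthest point.
\item The cross $C$ is within Hausdorff distance $\varepsilon$ of a Chebyshev set.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): The set $\{\psi\leq1\}$ is closed and convex, so $S:=\{\psi=1\}$ is
Chebyshev by Theorem~\ref{t:core} and Lemma~\ref{l:two}. It is a $C^\infty$
hypersurface. By \eqref{e:bounds}, it meets every ray from the origin and lies in
the shell $1\leq\|y\|^2\leq(1-\eta)^{-1}$. For small $\eta$, the sets $S$ and
$S^*$ from Lemma~\ref{l:inv} are as required.

(ii): Let $E$ be a positive multiple of $S^*$ inside the ball of radius
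$\varepsilon/2$ about $0$, and put $s(u):=\max_{w\in E}\|u-w\|$. The function $s$
is convex and $1$-Lipschitz, and $|s(u)-\|u\||\leq\varepsilon/2$. Let $v_0\in X$
and $t>s(v_0)$. Moving $v_0$ straight away from its farthest point, we reach
$\{s\geq t\}$ after the distance $t-s(v_0)$, which is optimal. If $v$ is any
nearest point to $v_0$ in $\{s\geq t\}$, and $w\in E$ is farthest from $v$, then
\[
t\leq\|v-w\|\leq\|v-v_0\|+\|v_0-w\|\leq t .
\]
So $w$ is the farthest point from $v_0$, and $v$ is the point just described.
Projecting $(u_0,v_0)$ onto $\{s(u)\leq s(v)\}$ thus reduces to minimizing the
continuous, strongly convex function
$u\mapsto\|u-u_0\|^2+((s(u)-s(v_0))^+)^2$. By symmetry and Lemma~\ref{l:two}, the
set $\{s(u)=s(v)\}$ is Chebyshev. On this set $|\|u\|-\|v\||\leq\varepsilon$,
while $|s(u)-s(v)|\leq\varepsilon$ on $C$. In either case, we reach the other set
by moving one of $u$ and $v$ by at most $\varepsilon$.
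\end{proof}

\begin{remark}
We comment on the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item {\bf (cones)} Proposition~\ref{p:hyper} also holds for $\kappa=0$. In that
case $\{\beta=0\}$ is a weakly sequentially dense Chebyshev \emph{cone}, which is
$C^\infty$ away from its vertex.
\item {\bf (the bound on $L$ is sharp)} Let $Z=\RR$ and $f(z)=(1-z^2)/2$, so that
$L=1$. The set in Theorem~\ref{t:main}(iii) is given by $\psi(u)-\psi(v)+z^2=1$.
It misses the open unit ball, so both points $(0,0,\pm1)$ are nearest to the
origin.
\item {\bf (discontinuity)} The sets in Theorem~\ref{t:main} are closed, proper,
and weakly dense, hence nonconvex. By Asplund's theorem \cite{Asplund}, their
projections are not continuous everywhere.
\item {\bf (polynomials)} Lemma~\ref{l:quadric} shows that $\beta$ cannot be
replaced by a polynomial of degree two. We do not know whether a polynomial of
higher degree, or a real-analytic function, can take its place. Our proof needs
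$g$ to vanish on a half-line in order to obtain \eqref{e:small}.
\end{enumerate}
\end{remark}

Finally, we look at a point where the projection onto $C$ is multivalued.

\begin{example}
Let $x_0=y_0=se_o$ with $s>0$. By \cite{cross}, $P_C(x_0,y_0)$ is an infinite set
containing $(x_0,0)$ and $(0,y_0)$. In the coordinates \eqref{e:uv}, our point is
$(u_0,0)$ with $u_0=\sqrt2se_o$. By \eqref{e:bounds}, the point of
$\{\psi\geq t\}$ nearest to $0$ is $\sqrt t\,e_o$ when $t\geq0$. To project onto
$\{\beta=0\}$, we must therefore minimize $\|u-u_0\|^2+\psi(u)$. The nonnegative
function $\|\cdot\|^2-\psi$ vanishes on $\RR_+e_o$, so $\nabla\psi(u)=2u$ there.
Hence $u=v=u_0/2$, that is,
\[
P_{\{\beta=0\}}(x_0,y_0)=\{(x_0,0)\}.
\]
At this point, the perturbation keeps the distance and retains exactly one of the
original nearest points.
\end{example}

\begin{thebibliography}{99}

\bibitem{Asplund}
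E.\ Asplund, \v Ceby\v sev sets in Hilbert space,
\emph{Transactions of the American Mathematical Society}~144 (1969), 235--240.

\bibitem{BV}
V.S.\ Balaganskii and L.P.\ Vlasov, The problem of convexity of Chebyshev sets,
\emph{Russian Mathematical Surveys}~51 (1996), 1127--1190.

\bibitem{cross}
H.H.\ Bauschke, M.\ Krishan Lal, and X.\ Wang, The projection onto the cross,
arXiv:2108.04382 (2021).

\bibitem{hyp}
H.H.\ Bauschke, M.\ Krishan Lal, and X.\ Wang, Projections onto hyperbolas or
bilinear constraint sets in Hilbert spaces, arXiv:2112.02181 (2021).

\bibitem{par}
H.H.\ Bauschke, M.\ Krishan Lal, and X.\ Wang, Projecting onto rectangular
hyperbolic paraboloids in Hilbert space, arXiv:2206.04878 (2022).

\bibitem{BT}
A.\ Ben-Tal and M.\ Teboulle, Hidden convexity in some nonconvex quadratically
constrained quadratic programming, \emph{Mathematical Programming}~72 (1996),
51--63.

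\bibitem{Elser}
V.\ Elser, Learning without loss, \emph{Fixed Point Theory and Algorithms for
Sciences and Engineering} 2021, article~12.

\bibitem{Johnson}
G.G.\ Johnson, A nonconvex set which has the unique nearest point property,
\emph{Journal of Approximation Theory}~51 (1987), 289--332.

\bibitem{Klee}
V.\ Klee, Convexity of Chebyshev sets, \emph{Mathematische Annalen}~142 (1961),
292--304.

\bibitem{Luenberger}
D.G.\ Luenberger, \emph{Optimization by Vector Space Methods}, Wiley, 1969.

\bibitem{More}
J.J.\ Mor\'e, Generalizations of the trust region problem,
\emph{Optimization Methods and Software}~2 (1993), 189--209.

\bibitem{NC}
\emph{Nonconvex Chebyshev sets in real Hilbert spaces}, preprint,
arXiv:2612.13653 (2026).

\end{thebibliography}
\end{document}
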